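\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}

\title[Spark-level sparsity in polynomial time]{Spark-level sparsity and exact $\ell_0$ minimization in polynomially many operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Li and Mondo showed that a full spark matrix with $m$ rows determines almost every $s$-sparse vector whenever $s<m$. Their theorem gives no efficient way to find the vector, and it leaves out an exceptional set. We remove both limitations for explicit real $m\times N$ Vandermonde matrices with rapidly growing nodes. For \emph{every} $b\in\C^m$, a deterministic algorithm lists all solutions of $Ax=b$ with $\|x\|_0<m$ in $O(m^7+m^6\log N)$ arithmetic operations and comparisons, and there are at most $m-1$ of them. Thus $\ell_0$ minimization is solved exactly for all data. The algorithm tolerates sufficiently small noise. It also runs in polynomial time on a Turing machine when numbers are written as signed sums of powers of two with binary exponents.
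\end{abstract}
\maketitle

\section{Introduction}

The basic task of compressed sensing is to reconstruct a vector $x\in\C^N$ with at most $s$ non-zero entries from $m$ linear measurements $b=Ax$. The ideal decoder is
\begin{equation}
(\ell_0):\qquad \min_x\ \|x\|_0\quad\text{subject to}\quad Ax=b,
\end{equation}
where $\|x\|_0$ is the size of the support of $x$. Assume that $A$ has \emph{full spark}, that is, any $m$ of its columns are independent. Then $(\ell_0)$ returns every $s$-sparse vector when $s\le m/2$. Lai, Li and Mondo \cite[Theorem 2.1]{LLM} proved that for $m/2<s<m$ it still returns almost every vector on each support of size $s$. Related statements for random matrices or signals appear in \cite{Baron,Tropp}.

Uniqueness alone does not make recovery feasible. The evidence in \cite{LLM} that one can compute in this range comes from experiments with $\ell_1$ tail minimization. For general full spark matrices, $(\ell_0)$ is NP-hard. Indeed, for a Vandermonde matrix and $b=(0,\dots,0,1,c)$, an $(m-1)$-sparse solution exists exactly when some $m-1$ nodes add up to $c$; compare \cite{GV}. One therefore asks whether \emph{some} full spark matrix of each size allows $(\ell_0)$ to be solved efficiently for all $b$.

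\subsection*{Recovery beyond half the spark}
Prony's method handles Vandermonde matrices for $s\le m/2$, see \cite[Chapter 2]{FR}. Under assumptions on the signal one can go further. Spatial coupling needs $s+o(N)$ measurements for signals with random entries \cite{DJM}, and lattice reduction needs very few when the entries have arithmetic structure \cite{GKZ}. Exact algorithms for all $b$ are known for certain sparse matrices \cite{DDW}.

For arbitrary signals and a Vandermonde matrix, the problem is that of list decoding a Reed--Solomon code. The algorithm of Guruswami and Sudan \cite{GS} reaches $s<N-\sqrt{N(N-m-1)}$. Over prime fields, Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} and Jeronimo \cite{Jer} recently reached $s\le m-\delta N$ for every fixed $\delta>0$, with a running time whose exponent depends on $\delta$. At the endpoint $s=m-1$, Brakensiek, Gopi and Makam \cite{BGM} proved that generic nodes give lists of size at most $m-1$, as part of a conjecture of Shangguan and Tamo \cite{ST}. That result rests on the GM-MDS theorem \cite{Lov,YH} and comes with no efficient decoder. We know of no full spark matrices for which this endpoint has been reached, for all $b$ and all sizes $m\times N$, in polynomially many operations.

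We use nodes of doubly exponential growth. A similar growth is used in \cite{ST} to make nodes behave generically, but here their order of magnitude also drives the decoder. Let $N\ge m\ge2$, let $t_1,\dots,t_N$ be real, and put
\begin{equation}\label{nodes}
A=(t_j^{\,i})_{0\le i<m,\ 1\le j\le N},\qquad t_1\ge 2^{m(m+1)},\qquad t_{j+1}\ge t_j^{3m+1}.
\end{equation}
An example is $t_j=2^{m(4m)^j}$. For $y=(y_0,\dots,y_k)$ define the shorter vectors
\[
\Delta_jy=(y_i-y_{i+1}/t_j)_{0\le i<k},\qquad \Delta_\infty y=(y_0,\dots,y_{k-1}).
\]
These operations commute, and $\Delta_j$ eliminates the $j$th column of $A$. For a set $P$ of at most $k$ indices let $\Delta_P=\prod_{j\in P}\Delta_j$ and
\[
f_y(P)=(\Delta_Py)_0 .
\]
This number depends only on $y_0,\dots,y_{|P|}$. We write $P+j$ and $P-j$ for adding and removing an index, and $\|\cdot\|$ for the maximum norm. Call $P$ \emph{stable} for $y$ if
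\begin{equation}\label{stable}
f_y(P-j)\ne0\quad\text{and}\quad |f_y(P-j)|\ge2|f_y(P)|\qquad\text{for all } j\in P .
\end{equation}
Finally, in the spirit of Bernoulli's method for the largest root of a polynomial, let
\[
\pi(y)=\min\{j:\ |y_k|\le t_j^2\,\|\Delta_\infty y\|\}.
\]
To \emph{complete} a set $Q$ for $y=(y_0,\dots,y_k)$, start from $P=Q$ and add the index $\pi(\Delta_Py)$ to $P$ repeatedly until $|P|=k$. The completion fails if this index is undefined or already lies in $P$.

\medskip
\noindent\textbf{Stable set algorithm}
\begin{enumerate}
\item The input is the list of nodes and a vector $b\in\R^m$. Put $\cL_0=\{\emptyset\}$.
\item For $k=1,\dots,m-1$, complete each $Q\in\cL_0\cup\dots\cup\cL_{k-1}$ for the vector $(b_0,\dots,b_k)$. Let $\cL_k$ consist of the distinct results that are stable for $b$.
\item Return $\cL(b)=\cL_0\cup\dots\cup\cL_{m-1}$.
\end{enumerate}
For complex $b$, let $\cL(b)$ be the union of the lists of the real vectors $b^\lambda=\operatorname{Re}b+\lambda\operatorname{Im}b$, $\lambda=0,\dots,m-1$.

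\subsection*{Contribution}
We prove that $\cL(b)$ has polynomial size and contains the support of every solution with fewer than $m$ non-zero entries (Theorem \ref{main}). Nothing is assumed about the values of $x$, their dynamic range, or the support. Two new facts are responsible. There are at most $k(k+1)/2$ stable sets of size $k$ (Lemma \ref{count}), and every non-empty set that is stable by a wide margin is the completion of a smaller such set (Lemma \ref{access}).

The price is the size of the nodes. Theorem \ref{main} counts the operations $+,-,\times,\div$ and comparisons on real numbers, with no use of the floor function. Written out in binary, the nodes would have exponentially many digits in $N$.

Section 2 contains the main theorem. Section 3 treats noise, and Section 4 shows that the bit complexity is polynomial too if exponents are stored in place of digits.

\section{Exact Solution of $(\ell_0)$}

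\begin{theorem}\label{main}
Let $A$ be the full spark matrix \eqref{nodes}.
\begin{enumerate}
\item[(i)] For every $b\in\C^m$, the set $X(b)=\{x\in\C^N: Ax=b,\ \|x\|_0<m\}$ and a solution of $(\ell_0)$ can be computed deterministically with $O(m^7+m^6\log N)$ arithmetic operations and comparisons.
\item[(ii)] For every $b\ne0$ we have $\sum_{x\in X(b)}(m-\|x\|_0)\le m-1$. In particular $|X(b)|\le m-1$.
\item[(iii)] On each support of size $s<m$, almost every $x$ satisfies $X(Ax)=\{x\}$.
\end{enumerate}
\end{theorem}

The new assertion is (i). Part (ii) is known for generic nodes \cite{BGM}, and (iii) is essentially the theorem of \cite{LLM}. We include them because they describe the output.

The proof needs several lemmas. We first work with idealized nodes and return to \eqref{nodes} in Lemma \ref{transfer}. Let $F$ be a field of characteristic zero, let $t_1,\dots,t_n\in F$ be algebraically independent over $\Q$, and let $y\in F^{k+1}$. Write $[n]=\{1,\dots,n\}$, and write $a(t)=(1,t,t^2,\dots)$ with the length required by the context.

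A \emph{pattern} is a multiset $Z$ of elements of $[n]\cup\{\infty\}$ in which only $\infty$ may be repeated. Its size $|Z|$ and the product $\Delta_Z$ take account of multiplicities. Unions and intersections take the larger and the smaller multiplicity. We say that $Z$ \emph{annihilates} $y$ if $|Z|\le k$ and $\Delta_Zy=0$. Its \emph{slack} $\sigma(Z)=k+1-|Z|$ is the length of $\Delta_Zy$. Let $\cM(y)$ be the set of annihilators that are minimal under inclusion. For every pattern $W$ with $|W|\le k$, the definitions give a slack-preserving injection
\begin{equation}\label{contract}
\{Z\in\cM(y): Z\supseteq W\}\longrightarrow\cM(\Delta_Wy),\qquad Z\longmapsto Z-W .
\end{equation}
Put $d(y)=k$ if $y\neq0$, and $d(y)=k+1$ if $y=0$.

\begin{lemma}\label{kernel}
Let $|Z|\le k+1$ and let $\infty$ occur $r$ times in $Z$. The vectors $a(t_j)$, $j\in Z\cap[n]$, and the last $r$ unit vectors form a basis of $\ker\Delta_Z$. Consequently, if $Z$ and $Z'$ annihilate $y$ and $|Z\cup Z'|\le k+1$, then $Z\cap Z'$ annihilates $y$.
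\end{lemma}

\begin{proof}
Each factor of $\Delta_Z$ is onto, so the kernel has dimension $|Z|$. It contains the listed vectors because $\Delta_ja(t)=(1-t/t_j)a(t)$. They are independent by the Vandermonde determinant. For the last claim, expand $y$ in the basis belonging to $Z\cup Z'$.
\end{proof}

We shall send one node to infinity. Fix $j\in[n]$. Let $\cO$ be a valuation ring of $F$ that contains $\Q(t_l:l\ne j)$ and has $1/t_j$ in its maximal ideal $\fm$. Such a ring exists because valuations extend to larger fields. A bar denotes reduction modulo $\fm$. The other $n-1$ nodes remain algebraically independent in $\cO/\fm$. Any $y\ne0$ can be scaled so that $y\in\cO^{k+1}$ and $\bar y\ne0$. Let $\bar Z$ be $Z$ with $j$ replaced by a further copy of $\infty$ if $j\in Z$, and $\bar Z=Z$ otherwise. Then
\[
\overline{\Delta_Zy}=\Delta_{\bar Z}\,\bar y .
\]
For $U\in\cM(\bar y)$, let $U^-$ be $U$ with one copy of $\infty$ removed, or $U$ itself if $\infty\notin U$.

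\begin{lemma}\label{reduce}
In this situation, with $k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] If $\bar Z$ annihilates $\bar y$, then $Z\supseteq U^-$ for some $U\in\cM(\bar y)$.
\item[(b)] $d(\Delta_{U^-}y)\le\sigma(U)$ for all $U\in\cM(\bar y)$.
\item[(c)] If $\Delta_\infty\bar y\ne0$, then no $U^-$ is empty. If $\Delta_\infty\bar y=0$ and $\bar Z$ annihilates $\bar y$, then $Z$ contains $j$ or $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take any $U\in\cM(\bar y)$ contained in $\bar Z$. For (b), if $U^-=U$ then $\Delta_{U^-}y$ has length $\sigma(U)$. Otherwise it has length $\sigma(U)+1$, and its reduction is non-zero by the minimality of $U$. For (c), $U^-$ is empty only if $U=\{\infty\}$, since $\bar y\ne0$. If both $\{\infty\}$ and $\bar Z$ annihilate $\bar y$, then they intersect by Lemma \ref{kernel}.
\end{proof}

The next lemma is a form of the GM-MDS theorem with one multiple point. Its proof adapts Lovett's idea of merging a node into that point \cite[Section 2]{Lov}.

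\begin{lemma}\label{singleton}
$\sum_{Z\in\cM(y)}\sigma(Z)\le d(y)$.
\end{lemma}

\begin{proof}
We use induction on $k+n$, over all fields at once. The cases $y=0$, $k=0$ and $n=0$ are immediate. If the reduction at some $j$ has $\Delta_\infty\bar y\ne0$, then Lemma \ref{reduce}, \eqref{contract} and induction give
\[
\sum_{Z\in\cM(y)}\sigma(Z)\le\sum_{U\in\cM(\bar y)}d(\Delta_{U^-}y)\le\sum_{U\in\cM(\bar y)}\sigma(U)\le k .
\]
Otherwise Lemma \ref{reduce}(c), applied to every $j$, shows that an annihilator without $\infty$ must equal $[n]$. If $[n]\notin\cM(y)$, then all members of $\cM(y)$ contain $\infty$, and the sum is at most $d(\Delta_\infty y)\le k$.

Suppose that $[n]\in\cM(y)$, with slack $r=k+1-n$, and let $W$ consist of $r$ copies of $\infty$. By Lemma \ref{kernel}, every other $Z\in\cM(y)$ has $|Z\cup[n]|>k+1$ and hence contains $W$. The same lemma gives $\Delta_Wy\neq0$, since $W\cap[n]$ is empty. So the sum is at most $r+d(\Delta_Wy)=k$.
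\end{proof}

For the next two lemmas, let $F$ be an ordered field and let the nodes be \emph{separated}: each $t_j$ exceeds every element of $\Q(t_1,\dots,t_{j-1})$. Such nodes are algebraically independent, because the roots of a polynomial are bounded in terms of its coefficients. Let
\[
\cO_j=\{z\in F:\ |z|\le w\text{ for some }w\in\Q(t_1,\dots,t_{j-1})\}.
\]
This is a convex valuation ring whose maximal ideal $\fm_j$ contains $1/t_j$. Its residue field is ordered, reduction preserves weak inequalities, and $t_1,\dots,t_{j-1}$ remain separated. Every element of $\fm_j$ is \emph{infinitesimal}, that is, smaller in absolute value than each positive rational.

\begin{lemma}\label{count}
For separated nodes and $k\ge1$, a vector $y\in F^{k+1}$ has at most $c(k):=k(k+1)/2$ stable sets of size $k$.
\end{lemma}

\begin{proof}
Let $I(y)$ count the stable sets $P$ of size $k$ with $f_y(P)\ne0$, and put
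\[
\Phi(y)=I(y)+\sum_{Z\in\cM(y)}c(\sigma(Z)).
\]
A stable set of size $k$ with $f_y(P)=0$ is a minimal annihilator of slack $1$, and $y=0$ has no non-empty stable sets. It is therefore enough to prove, for all $k\ge0$, that
\begin{equation}\label{potential}
\Phi(y)\le\max\{1,c(d(y))\}.
\end{equation}
We use induction on $k+n$. The cases $y=0$, $k=0$ and $n=0$ are again immediate. Let $k=1$ and $y\ne0$. If $y_0=0$, then $I(y)=0$ and $\cM(y)=\{\{\infty\}\}$. If $y_0\ne0$, then $\Phi(y)$ counts the $j$ with $t_j/2\le y_1/y_0\le3t_j/2$, and there is at most one.

Now let $k\ge2$, $n\ge1$ and $y\ne0$, and reduce with $\cO_n$. Take a set $P$ counted by $I(y)$, and suppose that $f_y(P)$ is a unit. Then $n\notin P$, since otherwise $f_y(P-n)\equiv f_y(P)$ modulo $\fm_n$, contrary to \eqref{stable}. Reducing \eqref{stable} shows that $P$ is counted by $I(\bar y)$. If $f_y(P)$ is not a unit, then $\bar P$ annihilates $\bar y$. Note also that $P-W$ is counted by $I(\Delta_Wy)$ whenever $W\subseteq P$.

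\smallskip
\emph{Case 1: $\Delta_\infty\bar y\ne0$.} By Lemma \ref{reduce}(a), each $P$ with $f_y(P)\in\fm_n$ and each $Z\in\cM(y)$ contains some $U^-$. By parts (b) and (c), induction gives $\Phi(\Delta_{U^-}y)\le c(\sigma(U))$. Using \eqref{contract}, and induction once more for $\bar y$, we get
\[
\Phi(y)\le I(\bar y)+\sum_{U\in\cM(\bar y)}\Phi(\Delta_{U^-}y)\le\Phi(\bar y)\le c(k).
\]

\emph{Case 2: $\Delta_\infty\bar y=0$.} Now $f_{\bar y}$ vanishes on all sets of size less than $k$, so $I(\bar y)=0$. By Lemma \ref{reduce}(c), every $P$ counted by $I(y)$ contains $n$. Hence $I(y)\le I(z)$, where $z=\Delta_ny$. If $z=0$, then $I(y)=0$, and $\cM(y)=\{\{n\}\}$ by Lemma \ref{singleton}. In that case $\Phi(y)=c(k)$.

Assume $z\ne0$, and let $Z\in\cM(y)$. If $n\in Z$, then $Z-n\in\cM(z)$ with the same slack. If $n\notin Z$ and $\sigma(Z)\ge2$, then $Z$ annihilates $z$ with slack $\sigma(Z)-1$, and it is still minimal. Indeed, if $Z'\subsetneq Z$ annihilated $z$, then $Z'+n$ and $Z$ would both annihilate $y$, and by Lemma \ref{kernel} so would $Z'$. The members of $\cM(z)$ obtained in these two ways are distinct, because no member of $\cM(y)$ contains another. Since $c(\sigma)=c(\sigma-1)+\sigma$ and $c(0)=0$, Lemma \ref{singleton} and induction yield
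\[
\Phi(y)\le\Phi(z)+\sum_{Z\in\cM(y)}\sigma(Z)\le c(k-1)+k=c(k).\qedhere
\]
\end{proof}

Call a set $P$ \emph{sharp} for $y$ if, for all $j\in P$, we have $f_y(P-j)\ne0$ and $f_y(P)/f_y(P-j)$ is infinitesimal. Sharp sets are stable, and the empty set is sharp. If $P$ is sharp for $y$ and $W\subseteq P$, then $P-W$ is sharp for $\Delta_Wy$.

\begin{lemma}\label{access}
Let the nodes be separated, and let $P$ be sharp for $y\in F^{k+1}$, with $|P|=k\ge1$. Then $P$ is the completion for $y$ of a sharp set $Q\subsetneq P$.
\end{lemma}

\begin{proof}
We use induction on $k$. Write $f=f_y$, $p=\max P$, $P'=P-p$ and $y'=\Delta_\infty y$. Since $f(P')\ne0$, we may scale $y$ so that $\|y'\|=1$. Units and reductions refer to $\cO_p$. The entries of $y'$ lie in this ring, and so does $f(P')$, while $y_k$ need not.

\smallskip
\emph{Case 1: $f(P')\in\fm_p$.} Then $P'$ annihilates $\bar y'\neq0$. By Lemma \ref{kernel},
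\[
\bar y'=\sum_{j\in W}\xi_j\,a(t_j),\qquad \emptyset\ne W\subseteq P',\quad \xi_j\ne0 .
\]
By induction, $P-W$ is the completion for $\Delta_Wy$ of a set $Q'\subsetneq P-W$ that is sharp for $\Delta_Wy$. Then $Q=Q'\cup W$ completes to $P$ for $y$, and it satisfies the sharpness condition at each index of $Q'$. As $|Q|<k$, the numbers $f(Q)$ and $f(Q-j)$ depend only on $y'$. For $j\in W$ we obtain
\[
\overline{f(Q)}=0,\qquad \overline{f(Q-j)}=\xi_j\prod_{l\in Q\setminus\{j,p\}}(1-t_j/t_l)\ne0 .
\]
Thus $f(Q)/f(Q-j)\in\fm_p$, and $Q$ is sharp.

\smallskip
\emph{Case 2: $f(P')$ is a unit.} We first show that
\begin{equation}\label{points}
\pi(\Delta_By)=p\qquad\text{for all }B\subseteq P'.
\end{equation}
The last entry of $\Delta_By$ lies in $y_k\prod_{j\in B}(-1/t_j)+\cO_p$. For $B=P'$ this entry equals $t_p(f(P')-f(P))$, and $f(P')-f(P)$ is a unit because $|f(P)|\le|f(P')|/2$. Hence $y_k/t_p$ is a unit, and the last entry of every $\Delta_By$ is $t_p$ times a unit. The other entries form $\Delta_By'$. They lie in $\cO_p$, and they are not all in $\fm_p$, since $f(P')\notin\fm_p$. So the absolute value of the last entry, divided by $\|\Delta_By'\|$, is $t_p$ times a positive unit. It is below $t_p^2$ and above $t_j^2$ for all $j<p$, which proves \eqref{points}.

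If $k=1$, take $Q=\emptyset$. Otherwise induction gives a set $Q'\subsetneq P'$ that is sharp for $\Delta_py$ and completes to $P'$ for $\Delta_py$. Then $Q'+p$ completes to $P$ for $y$, and by \eqref{points} so does $Q'$. It remains to see that one of these two sets is sharp for $y$.

Suppose that $Q'+p$ is not. The condition can fail only at $p$, so $|f(Q')|\le C|f(Q'+p)|$ for some integer $C$. Let $j\in Q'$ and $B=Q'-j$. We know that $f(B+p)\ne0$ and that $f(Q'+p)/f(B+p)$ is infinitesimal. Hence $f(Q')/f(B+p)$ is infinitesimal too. Eliminating $(\Delta_By)_1$ from the definitions of $f(B+p)$ and $f(B+j)$ gives
\[
f(B+p)=\Bigl(1-\frac{t_j}{t_p}\Bigr)f(B)+\frac{t_j}{t_p}\,f(Q').
\]
It follows that $|f(B)|\ge|f(B+p)|/2$. So $f(B)\neq0$ and $f(Q')/f(B)$ is infinitesimal. Therefore $Q'$ is sharp.
\end{proof}

We now return to the real nodes \eqref{nodes}. The \emph{test forms} are the following linear forms in $b$, each multiplied by $\prod_{l\in P}t_l$:
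\begin{equation}\label{forms}
\begin{gathered}
(\Delta_Pb)_i,\qquad t_j^2(\Delta_Pb)_i\pm(\Delta_Pb)_{i'}\quad(j\in[N]),\\
f_b(P-j)\pm2f_b(P),\qquad f_b(P-j)\pm t_1f_b(P)\quad(j\in P).
\end{gathered}
\end{equation}
Here $P\subseteq[N]$, $|P|<m$ and $0\le i,i'<m-|P|$. The signs of $v+u$ and $v-u$ determine how $|u|$ compares with $|v|$. So the signs of the test forms determine every decision of the algorithm.

Let $T_1,\dots,T_N$ be indeterminates. Order $F_0=\Q(T_1,\dots,T_N)$ by giving each polynomial the sign of its lexicographically leading coefficient, with $T_N$ most significant. The nodes $T_j$ are then separated. Each test form $\ell$ has a counterpart $\tilde\ell$ over $F_0$, in which $T_j$ replaces $t_j$. The last step of the next proof is the standard fact that the signs of the maximal minors determine an oriented matroid.

\begin{lemma}\label{transfer}
For every $b\in\R^m$ there is $\tilde b\in F_0^m$ such that $\ell(b)$ and $\tilde\ell(\tilde b)$ have the same sign in $\{-,0,+\}$ for all test forms $\ell$.
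\end{lemma}

\begin{proof}
The coefficients of $\tilde\ell$ are integer polynomials of degree at most $3$ in each variable. The absolute values of all their integer coefficients add up to at most $2^{m+1}$. The determinant $D(T)$ of any $m$ test forms thus has degree at most $3m$ in each variable, and its absolute coefficient sum is at most $2^{m(m+1)}\le t_1$. From \eqref{nodes} we get $t_j\ge t_1(t_1\cdots t_{j-1})^{3m}$ by induction. So at $T=t$ the leading monomial of a non-zero $D$ is at least $t_1$ times any other of its monomials. Hence $D(t)$ and $D(T)$ have the same sign.

Assume $b\ne0$. Consider the cone of vectors $v$ with $\ell(v)=0$ whenever $\ell(b)=0$, and $\ell(v)\ell(b)\ge0$ for all other $\ell$. It is pointed, because the coordinates are test forms. So $b=\sum_r\lambda_rv_r$ with $\lambda_r>0$ and with each $v_r$ on an extreme ray. Such a ray is annihilated by $m-1$ independent test forms $\ell_1,\dots,\ell_{m-1}$. We can therefore scale $v_r$ so that $\ell(v_r)=\pm\det(\ell,\ell_1,\dots,\ell_{m-1})$ for all linear forms $\ell$, with a fixed sign. Define $\tilde v_r$ by the same formula over $F_0$. Then $\tilde\ell(\tilde v_r)$ and $\ell(v_r)$ have the same sign for each test form. For fixed $\ell$, no two of the numbers $\ell(v_r)$ have opposite signs. Hence $\tilde b=\sum_r\tilde v_r$ has the required property.
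\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First let $b$ be real. By Lemma \ref{transfer}, the algorithm produces the same lists for $b$ and for $\tilde b$. Lemma \ref{count} gives $|\cL_k|\le k(k+1)/2$ for $k\ge1$, so $|\cL(b)|=O(m^3)$. By Lemma \ref{access} and induction on $k$, the list $\cL_k$ contains every set of size $k$ that is sharp for $\tilde b$. Since $1/T_1$ is infinitesimal, we conclude for real $b$ and $|P|<m$ that
\begin{equation}\label{found}
|f_b(P-j)|>t_1|f_b(P)|\ \text{ for all }j\in P\quad\Longrightarrow\quad P\in\cL(b).
\end{equation}

There are $O(m^4)$ completions. Each takes $O(m^2+m\log N)$ operations if $\pi$ is evaluated by binary search. The number $f_b(P)$ is the inner product of $b$ with the coefficient vector of $\prod_{l\in P}(1-z/t_l)$. Dividing this polynomial by each factor in turn, we can test stability in $O(m^2)$ operations. Duplicates are removed by sorting. So $\cL(b)$ costs $O(m^6+m^5\log N)$ operations. For complex $b$, the cost and the bound on the list are multiplied by $m$.

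Let $b\in\C^m$, and let $x\in X(b)$ have support $S$. Each coordinate in $S$ of $x^\lambda=\operatorname{Re}x+\lambda\operatorname{Im}x$ vanishes for at most one $\lambda$. As $|S|<m$, some $\lambda\in\{0,\dots,m-1\}$ gives a vector $x^\lambda$ with support $S$. Since $A$ is real, $b^\lambda=Ax^\lambda$, and
\[
f_{b^\lambda}(S)=0,\qquad f_{b^\lambda}(S-j)=x^\lambda_j\prod_{l\in S-j}(1-t_j/t_l)\ne0\quad(j\in S).
\]
Thus $S\in\cL(b)$ by \eqref{found}. Write $A_P$ for the columns indexed by $P$. We obtain $X(b)$ by solving $A_Pz=b$ for each $P\in\cL(b)$, which takes $O(m^7)$ operations in total. A sparsest member of $X(b)$ solves $(\ell_0)$. If $X(b)$ is empty, the solution supported on the first $m$ columns does. This proves (i).

Distinct members of $X(b)$ have distinct supports, and $b$ is not spanned by a proper subset of any of these supports. For $|P|<m$ we have $\Delta_Pb=0$ exactly when $b$ is spanned by $A_P$, as in Lemma \ref{kernel}. So by Lemma \ref{transfer} the supports belong to $\cM(\tilde b)$ when $b$ is real, and Lemma \ref{singleton} gives (ii) in that case. For complex $b$, apply this to $b^\lambda$ with a real $\lambda$ for which $b^\lambda\ne0$ and each of the finitely many $x\in X(b)$ has the same support as $x^\lambda$.

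For (iii), let $x$ have support $S$ with $|S|<m$. Another member of $X(Ax)$ would have a support $S'\not\supseteq S$ with $|S'|<m$. By full spark, the span of $A_{S'}$ meets the span of $A_S$ in a proper subspace of the latter. So the exceptional $x$ lie in finitely many proper subspaces.
\end{proof}

\begin{remark}
The range $\|x\|_0<m$ cannot be enlarged, since any $m$ columns represent $b$. In the language of coding theory, Theorem \ref{main} is a complete nearest-codeword decoder for the Reed--Solomon code $\ker A$.
\end{remark}

\section{Recovery from Noisy Measurements}

The same list contains an approximately best $s$-term representation of any vector, for all $s<m$ at once.

\begin{theorem}\label{noise}
Let $A$ be as in \eqref{nodes}, $b\in\C^m$ and $s<m$. Let $\hat x$ be the best least squares solution of $Ax=b$ over the supports $P\in\cL(b)$ with $|P|\le s$. Then $\hat x$ is computed in $O(m^7+m^6\log N)$ operations, and
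\[
\|A\hat x-b\|_2\le t_N^{m^2}\min_{\|z\|_0\le s}\|Az-b\|_2 .
\]
Suppose that $x$ has support $S$ of size $s$ and is the only $s$-sparse vector with measurements $Ax$. If $b=Ax+e$ and $e$ is small enough, then $\hat x$ has support $S$ and $\|\hat x-x\|_2\le\|A_S^\dagger\|_2\|e\|_2$.
\end{theorem}

\begin{proof}
In the maximum norm, $\Delta_j$ has norm at most $2$. It also has a right inverse of norm at most $2$: given $w=(w_0,\dots,w_{k-1})$, put $u_k=0$ and $u_i=w_i+u_{i+1}/t_j$. Let $r(P)=\|\Delta_Pb\|$, and let $\delta(P)$ be the Euclidean distance from $b$ to the span of $A_P$, which is $\ker\Delta_P$. Then
\begin{equation}\label{distance}
2^{1-m}r(P)\le\delta(P)\le\sqrt m\,2^{m-1}r(P).
\end{equation}

Fix any $S$ with $|S|\le s$ and put $M=t_N^{m+1}$. Among the subsets of $S$ that minimize $M^{|P|}r(P)$, choose a smallest one, $P$. Let $j\in P$ and $v=\Delta_{P-j}b$. Then $\|v\|>Mr(P)$, and $v=\xi a(t_j)+u$ with $\|u\|\le2r(P)$. Hence $|\xi|t_N^{m-1}>(M-2)r(P)$, and
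\[
|f_b(P-j)|=|v_0|>(t_N^2-3)\,r(P)\ge3m^2t_1|f_b(P)| .
\]

For a complex number $w\ne0$, at most one $\lambda\in\{0,\dots,m-1\}$ satisfies $|\operatorname{Re}w+\lambda\operatorname{Im}w|<\eta:=|w|/(3m)$. Two such values would give $|\operatorname{Im}w|<2\eta$ and $|\operatorname{Re}w|<(2m-1)\eta$, which is impossible. As $|P|<m$, there is a single $\lambda$ with $|f_{b^\lambda}(P-j)|\ge|f_b(P-j)|/(3m)$ for all $j\in P$. Also $|f_{b^\lambda}(P)|\le m|f_b(P)|$. So \eqref{found} applies to $b^\lambda$, and $P\in\cL(b)$. By \eqref{distance} and the choice of $P$,
\[
\|A\hat x-b\|_2\le\delta(P)\le\sqrt m\,4^{m-1}M^{m-1}\delta(S)\le t_N^{m^2}\delta(S).
\]
The operation count is as in Theorem \ref{main}.

For the last claim, note that $\|A\hat x-Ax\|_2\le(1+t_N^{m^2})\|e\|_2$. The vector $Ax$ has positive distance from the span of each $A_P$ with $P\ne S$ and $|P|\le s$. For small $e$, therefore, $\hat x$ has support $S$, and on $S$ it equals $x+A_S^\dagger e$.
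\end{proof}

\section{Bit Complexity}

The nodes have long binary expansions but can have short descriptions. A \emph{sparse binary number} is a finite sum of terms $\pm2^\gamma$, given by the signs and by the exponents $\gamma\in\Z$ written in binary. Put $K=2^{4N}$ and $t_j=2^{K^j}$. These nodes satisfy \eqref{nodes}, and each entry of $A$ is described by $O(N^2)$ bits. If the entries of $x$ are integers or binary floating point numbers, then $Ax$ is a sparse binary vector whose description is only polynomially longer.

\begin{theorem}\label{bits}
For these nodes and every sparse binary vector $b\in\R^m$, a deterministic Turing machine computes the supports of all members of $X(b)$ in time polynomial in $N$ and the length of the description of $b$.
\end{theorem}

\begin{proof}
The supports are the sets $P\in\cL(b)$ with $\Delta_Pb=0$, since stability makes such a set minimal. It thus suffices to find the sign of a test form at $b$ in polynomial time.

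The sign of an explicitly listed sum $\sum_lc_l2^{\gamma_l}$ with $c_l\in\Z$ is easy to find. Sort the exponents and shorten each gap between consecutive ones to at most $1+\lceil\log_2\sum_l|c_l|\rceil$. This preserves the sign, and the new sum can be evaluated directly. The same applies to rational $c_l$.

Let $b$ have $L$ terms in all. The value of a test form is $v=\sum_{l=1}^L\pm2^{\gamma_l}q_l(t)$. Each $q_l$ has degree at most $3$ in each variable and absolute coefficient sum at most $2^{m+1}$. By \eqref{forms}, it is a combination of at most two monomial multiples of elementary symmetric polynomials, each in fewer than $m$ variables. If $L>2^N$, we expand $v$ into at most $2L^2$ terms and are done. Assume $L\le2^N$.

We choose an integer $\gamma_*$ such that, for all $l$,
\[
\gamma_l+\gamma_*=\sum_{j=0}^Nd_{lj}K^j,\qquad 0\le d_{lj}\le K-K/L\ \ (j<N),\qquad d_{lN}\ge0 .
\]
This is done digit by digit, starting at $j=0$. The $L$ digits in position $j$ leave a cyclic gap of length at least $K/L$. Adding a multiple of $K^j$ rotates this gap to the top and does not affect the lower digits. Now $2^{\gamma_*}v=G(t)$, where
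\[
G(T)=\sum_l\pm2^{d_{l0}}\,T_1^{d_{l1}}\cdots T_N^{d_{lN}}\,q_l(T)\in\Z[T].
\]
Since $K/L\ge2^{3N}$, the degree of $G$ in $T_j$ is less than $K$ for $j<N$. Its absolute coefficient sum is at most $L2^{m+1}2^{K-K/L}\le2^K$. At $T=t$ its monomials are ordered lexicographically and differ by factors of at least $2^K$. So $v$ has the sign of the leading coefficient of $G$.

To find that coefficient we use Ben-Or's interpolation formula and the method of Raz and Shpilka \cite{RS}. An elementary symmetric polynomial in the $T_j$, $j\in P$, is a rational combination of the products $\prod_{j\in P}(1+zT_j)$ for $z=0,\dots,|P|$. Hence
\[
G=\sum_{r=1}^Rc_r\prod_{j=1}^Np_{rj}(T_j),\qquad R\le2mL,
\]
where each $c_r$ is a power of two times a rational of polynomial length. Each $p_{rj}$ has at most two terms, with integer coefficients bounded by $m$. Let $p_j[e]\in\Z^R$ list the coefficients of $T_j^e$ in $p_{1j},\dots,p_{Rj}$. It is non-zero for at most $2R$ values of $e$.

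Write $\odot$ for the entrywise product. Let $V_0$ be spanned by $(1,\dots,1)$, and let $V_j$ be spanned by the vectors $u\odot p_j[e]$ with $u\in V_{j-1}$. We compute bases of $V_1,\dots,V_N$ in turn, selecting each from the products formed with the previous basis. Their entries are integers bounded by $m^N$. Then, for $j=N,\dots,1$, we take the largest $e_j$ for which
\[
(c_1,\dots,c_R)\odot p_N[e_N]\odot\dots\odot p_j[e_j]
\]
is not orthogonal to $V_{j-1}$. If no $e_N$ exists, then $G=0$. Otherwise $T_1^{e_1}\cdots T_N^{e_N}$ is the leading monomial, and the inner product with $(1,\dots,1)$ at the last step is its coefficient. Each inner product used is an explicit sum of $R$ terms of the kind treated above.
\end{proof}

\begin{remark}
The theorem of \cite{LLM} holds for all full spark matrices, whereas ours concerns the family \eqref{nodes}. Some restriction is needed in view of NP-hardness. These matrices are extremely ill-conditioned and the constant in Theorem \ref{noise} is huge, so we make no claim of numerical practicality, and we prove nothing about tail minimization itself. We do not know whether $(\ell_0)$ can be solved in polynomial time, for every $b$, for full spark matrices whose entries have polynomially many ordinary binary digits.
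\end{remark}

\end{document}
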